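# The Optimal Convergence Rate of Incremental Methods with a Predetermined Order of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $n$ convex Lipschitz losses, each depending on $r$ known linear forms of the variables. We determine, up to logarithmic factors, how many epochs an incremental method needs to reach accuracy $\varepsilon$ when its order of components is cyclic, random, or otherwise fixed in advance. The bounds are uniform in $n$, the dimension and the conditioning. For $r\le 2$ the number of epochs is polylogarithmic in $1/\varepsilon$. For every fixed $r\ge3$ it is $\varepsilon^{-(1/2-1/r)}$. The upper bound improves on the $1/\varepsilon$ epochs of smoothing methods. The lower bound shows that, starting from $r=3$, every predetermined order is exponentially slower than an adaptive one.

## 1 Introduction

The subject of this paper is the problem

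$$\min_{x\in X}\Big[f(x):=\frac1n\sum_{i=1}^n\phi_i(A_ix)+\psi(x)\Big].\tag{1}$$

Here $X\subset\mathbf R^d$ is compact and convex, $\psi$ is continuous and convex, and the matrices $A_i\in\mathbf R^{r\times d}$ satisfy $|A_ix|\le1$ on $X$, where $|\cdot|$ is the standard Euclidean norm. These *data* are known. The *losses* $\phi_i:\mathbf R^r\to\mathbf R$ are convex, 1-Lipschitz and unknown. Linear models correspond to $r=1$, and models with several outputs to small $r>1$. We write $f^*$ for the optimal value.

At each iteration an incremental method picks an index $i$ and a point $z\in\mathbf R^r$. It receives $\phi_i(z)$ and a subgradient, selected by a rule that is part of the loss. An *epoch* is $n$ iterations, and other computation is free. The order is *predetermined* if the sequence of indices is drawn in advance, independently of the data and the losses. This covers the cyclic order, uniform sampling and random reshuffling.

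**Context.** The Newton-type incremental method (NIM) of Rodomanov and Kropotov [13] keeps a separate model of every component and refreshes the models cyclically. Near the solution it doubles the number of correct digits in each epoch. Its global guarantee, however, is of order $n\kappa^5$ epochs per digit, where $\kappa$ is the condition number. Its authors single out linear models as the favourable case and report that the order of components affects the speed. This raises two questions. How fast can a method with componentwise models converge globally, with no dependence on conditioning? And how much is lost by fixing the order?

**Contributions.** We answer both questions for problem (1). The worst-case numbers of epochs are as follows, with logarithmic factors omitted in the last column.

| Order | $r=1$ | $r=2$ | fixed $r\ge3$ |
|---|---|---|---|
| cyclic, upper bound | $\log^2(1/\varepsilon)$ | $\operatorname{polylog}(1/\varepsilon)$ | $\varepsilon^{-(1/2-1/r)}$ |
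| any predetermined, lower bound | | | $\varepsilon^{-(1/2-1/r)}$ |

Equivalently, for $r\ge3$ the optimal error after $K$ epochs is $K^{-2r/(r-2)}$ up to logarithms. An adaptive order needs only polylogarithmically many epochs for every fixed $r$. Hence fixing the order is almost free for losses of two variables and exponentially costly for losses of three.

**Related work.** The closest result is that of Dong, Jiang, Lee, Padmanabhan and Ye [6]. They minimize a sum of functions of $d_i$ variables each with $\tilde O(\sum_i d_i\log(1/\varepsilon))$ subgradients, regardless of conditioning. Their method selects every component adaptively. Our lower bound shows that adaptivity cannot be removed in the setting (1).

For a predetermined order we know of two earlier bounds that are uniform in $n$ and $d$. Smoothing with acceleration [11, 14] takes $\tilde O(1/\varepsilon)$ epochs. Uniform polyhedral approximation of each loss [7] takes $\tilde O(\varepsilon^{-r/2})$ epochs. Faster schemes exist under extra structure, such as separable objectives with bounded subdeterminants [9] or submodular components [3].

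The polynomial lower bounds for finite sums [14] and for parallel methods [10] use components whose dimension grows with the number of steps. Arjevani and Shamir [1] show that adaptive indices can help within a restricted class of linear-algebraic methods. Our lower bound restricts only the order and uses functions of three variables.

Several of our tools are borrowed. The passage from a prior to the worst case is used as in bandit convex optimization [4]. Testing a local neighbourhood against an unknown convex set is an idea from [6]. Our potential combines barycentric spanners [2] with the simplex cutting scheme of [15], and our grid refines that of Dudley [7]. The lower bound uses pointer chasing [12] and secret sharing by linear codes [5].

## 2 Method PIM

We now describe the posterior-mean incremental method (PIM) for $r\ge2$. Throughout, $C$ and $c$ denote positive constants that depend only on $r$ and may change between occurrences. Let $L$ be a large integer, $\delta:=2^{-L}$, and $Z:=\{z\in\mathbf R^r:|z|\le2\}$.

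After one preliminary epoch we may assume $\phi_i(0)=0$. We move each query point to a fine finite grid, round the answer, and lower the resulting tangent by $2\delta$. A query at $z\in Z$ then returns an affine function $h$ from a finite family, with

$$|\nabla h|\le2,\qquad h\le\phi_i-\delta\ \text{ on }Z,\qquad h(z)\ge\phi_i(z)-3\delta.\tag{2}$$

A loss is *consistent* if it would have produced the same rounded answers. Every consistent loss satisfies (2).

Suppose that $(\phi_1,\dots,\phi_n)$ is drawn from a known prior with finite support. Lemma 1 will remove this assumption. Fix a minimizer $x^*$ of each instance. The method works in rounds, and $\mathbf E_k$ denotes expectation given all answers received before round $k$. Put

$$x_k:=\mathbf E_k\,x^*,\qquad w_k^i:=\mathbf E_k\big(A_ix^*,\ \phi_i(A_ix^*)\big)\in\mathbf R^{r+1}.$$

From now on we consider one component, drop the index $i$, and write $w=(z,t)$.

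A *cut* is a function $y(z,t)=t-h(z)$, where $h$ is an answer or one of the $r+2$ initial functions $-5$, $-6$ and $-5-z_j$, $j=1,\dots,r$. A cut known before round $k$ satisfies $\delta\le y(w_l)\le C$ for all $l\ge k$. Identifying cuts with their coefficient vectors in $\mathbf R^{r+2}$, define

$$\Phi_k:=\max_{y_0,\dots,y_{r+1}}\ \log\frac{|\det(y_0,\dots,y_{r+1})|}{\prod_j y_j(w_k)},\tag{3}$$

where the maximum is over the cuts known before round $k$.

A *test* in round $k$ uses the *anchor* $a:=w_k$ and a maximizing tuple in (3), called its *frame*. Set

$$\rho_j(w):=\frac{y_j(w)}{y_j(a)},\qquad \|w-a\|_a:=\max_j|\rho_j(w)-1|,\qquad \eta:=\frac1{28(r+2)^2}.$$

For each vertex $(z,t)$ of the polytope $\{\|w-a\|_a\le2\eta\}$, the test queries $z$ and checks whether $t\ge h(z)$. This takes at most $C$ queries. The test *passes* if all checks succeed. In that case (2) and convexity give

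$$t\ge\phi'(z)-3\delta\quad\text{whenever }\|(z,t)-a\|_a\le2\eta\text{ and }\phi'\text{ is consistent.}\tag{4}$$

The component is *verified* in round $k$ if its last earlier test passed and $\|w_k-a\|_a\le\eta$ for that test.

A passed test is later followed by two *surveys*, which are batches of queries specified in Lemma 4. They have three inputs.

- The centre is the $z$-part $z_a$ of the anchor.
- The minorant $\ell$ comes from the frame cut $t-\ell(z)$ with the smallest value at $a$.
- The first survey uses the norm $|\cdot|$. The second uses a Euclidean norm whose unit ball is within a factor $\sqrt r$ of the projection of the unit ball of $\|\cdot\|_a$ onto the $z$-space.

Let $S=O(L^2)$ be the number given by Lemma 3. For a sufficiently large constant $C_0$, put

$$I:=\delta^{-1/r},\qquad T:=\big\lceil C_0L^3\delta^{-(1/2-1/r)}\big\rceil.$$

PIM runs $L$ phases of $T$ rounds each.

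1. In each round, every component that is not verified is tested.
2. After each phase, every component carries out the outstanding surveys for those of its first $S$ tests that passed.
3. The output is $\bar x:=\sum_k\omega_kx_k$, where $\omega_k:=2^{j-1}/((2^L-1)T)$ for rounds of phase $j$.

All components work side by side, one query each per epoch. An idle component makes a dummy query, so the order is cyclic.

## 3 Convergence analysis

The two main results are stated below and proved in Appendices A and B.

**Theorem 1** (upper bound)**.** *Let $r\ge2$ and $0<\varepsilon\le1/2$. For any $n$ and any data there is a randomized method with the cyclic order which, for all losses, returns $\hat x\in X$ with $\mathbf Ef(\hat x)-f^*\le\varepsilon$ after at most*

$$C\,\varepsilon^{-(1/2-1/r)}\log^8(1/\varepsilon)$$

*epochs.*

**Theorem 2** (lower bound)**.** *Let $r\ge3$, $K\ge2$ and $n\ge CK^{(3r-2)/(r-2)}\log K$. For every randomized method with a predetermined order there is a problem (1), with $\psi=0$ and $X$ a standard simplex, on which its output after $K$ epochs satisfies*

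$$\mathbf Ef(\hat x)-f^*\ge c\,K^{-2r/(r-2)}.$$

For comparison we record a version of the result of [6] for problem (1). It is a by-product of our analysis, with one more logarithm than in [6].

**Proposition 1** (adaptive order)**.** *If the indices may depend on earlier answers, then $C\log^2(1/\varepsilon)$ epochs suffice for expected error $\varepsilon$.*

For example, let $r=3$ and $\varepsilon=1/n$. An adaptive order needs $O(\log^2n)$ epochs, while every predetermined order needs $\Omega((n/\log n)^{1/7})$.

## 4 Implementation details

**Cost of an iteration.** The theorems count evaluations of the losses. The method of Theorem 1 is obtained from PIM through a minimax argument, and we do not claim that it is computationally efficient. Its constants grow at least exponentially with $r$. Whether a polynomial-time method attains the same rate remains open.

**Order of component selection.** The queries of PIM in one epoch depend only on earlier epochs, so they can be made simultaneously. The theorems therefore also determine the number of communication rounds between a coordinator and $n$ agents with private losses, each answering one query per round. The hard problems are nonsmooth and have large $d$, so Theorem 2 does not exclude better rates when $d\ll n$.

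**Linear models.** For $r=1$ there is an elementary deterministic method in the spirit of [9]. Start from a minimizer $x_0$ of $\psi$ on $X$, so that $f(x_0)-f^*\le2$. Given $x_k$, evaluate $\phi_i$ at $z:=A_ix_k$ and at $z\pm2^j$ for $j=-L,\dots,1$. Let $m_i\ge\phi_i$ be the piecewise linear interpolant, and let $x_{k+1}$ minimize $\frac1n\sum_im_i(A_ix)+\psi(x)$ over $X$.

If $\delta\le|v|\le2$, there is a node $z+p$ with $p/v\in[1/2,1]$. Convexity gives

$$m_i(z+v/2)\le\phi_i(z)+\frac{v}{2p}\big[\phi_i(z+p)-\phi_i(z)\big]\le\frac{\phi_i(z)+\phi_i(z+v)}2.$$

For $|v|<\delta$ the final bound holds with error $\delta$ by Lipschitz continuity. Evaluating the model at $(x_k+x^*)/2$ yields

$$f(x_{k+1})-f^*\le\tfrac12\big(f(x_k)-f^*\big)+\delta.$$

Thus $L(2L+5)$ cyclic epochs give error at most $4\delta$.

Now let $\psi=\frac\mu2|x|^2$ on $\mathbf R^d$, let $|A_i|\le1$, and let the components have $M$-Lipschitz Hessians. Then $|x^*|\le1/\mu$. After rescaling, the scheme above comes within distance $2\mu/(M\sqrt n)$ of $x^*$ in $O(\log^2(2+M^2n/\mu^4))$ epochs. From that distance, Theorem 1 of [13] gives quadratic convergence of NIM per epoch.

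## A Upper bound: proof

### A.1 Outline of the proof

1. It suffices to handle each prior separately (Lemma 1).
2. Since $w_k$ is a martingale, each component is verified in all but $O(L^2)$ rounds with high probability (Lemmas 2 and 3).
3. A survey with about $I^{(r-2)/2}$ queries limits the disagreement between consistent losses to relative size $1/I$ (Lemma 4). Rescaling the point and the slope saves two dimensions of the grid.
4. The margin of the verified rounds pays for the unverified ones (Lemma 5). Only the square of $1/(TI)$ remains, up to logarithms.

### A.2 Auxiliary lemmas

Fix a finite set $X_0\subset X$ so dense that moving any $x\in X$ to the nearest point of $X_0$ changes $f$ by at most $\delta$, for all losses. We round all outputs to $X_0$.

**Lemma 1** (removing the prior)**.** *Consider any class of deterministic methods with a fixed iteration budget, grid queries, rounded answers and outputs in $X_0$. Suppose that for every finitely supported prior some method in the class has mean error at most $\varepsilon$. Then some mixture of these methods has expected error at most $\varepsilon$ on every instance.*

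*Proof.* The class is finite, so each instance defines a vector of errors with one coordinate per method. By assumption, the convex hull of these vectors misses the open convex set of vectors with all coordinates above $\varepsilon$. A separating functional has nonnegative coefficients. Normalized to sum to one, they give the mixture. □

**Lemma 2** (local norm)**.** *For every test, $c|v|\le\|v\|_a\le3|v|/\delta$, and all query points lie in $Z$.*

*Proof.* The upper bound follows from $|\nabla y_j|\le3$ and $y_j(a)\ge\delta$.

For a known cut $y$, write $y/y(a)=\sum_j\theta_j\rho_j$. Substituting $y$ for $y_j$ multiplies the ratio in (3) by $|\theta_j|$, so maximality gives $|\theta_j|\le1$. Hence

$$|y(a+v)-y(a)|\le(r+2)\,y(a)\,\|v\|_a.$$

The initial cuts $t+5$ and $t+5+z_j$ are at most 7 at $a$. Therefore every coordinate of $v$ is at most $14(r+2)\|v\|_a$ in absolute value. This proves the lower bound. It also shows that the $z$-part of $v$ has norm at most 1 when $\|v\|_a\le2\eta$. □

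**Lemma 3** (few tests)**.** *There is $S=O(L^2)$ with the following property. Suppose a method has a bounded number of rounds and tests a component only when it is not verified. Then this component is tested more than $S$ times with probability at most $\delta$.*

*Proof.* The initial cuts give $\Phi_k\ge-C$. All cuts have bounded coefficients and $y(w_k)\ge\delta$, so $\Phi_k\le CL$.

Consider a test in round $k$. Let $k'$ be the round of the next test, or the last round if there is none, and write $\rho_j:=\rho_j(w_{k'})$. Using the old frame in (3),

$$\Phi_{k'}\ge\Phi_k-\sum_j(\rho_j-1)+\sum_j(\rho_j-1-\log\rho_j).\tag{5}$$

The last sum is nonnegative. We claim that it can be replaced by a constant $c>0$ if there is a next test.

If some $|\rho_j-1|>\eta$, the sum is at least $\eta-\log(1+\eta)$. Otherwise the test in round $k$ must have failed. It then produced a cut $y=\sum_j\theta_j\rho_j(\cdot)$ that is negative at a point within distance $3\eta$ of $w_{k'}$ in $\|\cdot\|_a$. Let $j$ maximize $|\theta_j|$. Then

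$$0<y(w_{k'})\le3\eta(r+2)|\theta_j|.$$

Substituting $y$ for $y_j$ multiplies the ratio in (3) at $w_{k'}$ by $|\theta_j|\rho_j/y(w_{k'})\ge2$. This proves the claim.

By optional stopping, $\mathbf E_k\rho_j=1$. Summing (5) over successive tests shows that, given the history at any test, the expected number of later tests is at most $H:=CL$. By Markov's inequality, at least $\lceil2H\rceil$ further tests occur with conditional probability at most $1/2$. Applying this $L$ times gives the lemma with $S:=L\lceil2H\rceil$. □

**Lemma 4** (survey)**.** *Let $|z_a|\le1$. Let $\ell$ be affine with $|\nabla\ell|\le2$, and suppose it lies below every consistent loss on $Z$. Let $\|\cdot\|$ be a Euclidean norm within a factor $C/\delta$ of $|\cdot|$, with dual norm $\|\cdot\|_*$. Then $CL^5I^{(r-2)/2}$ queries suffice to ensure the following. For any consistent $\phi,\phi'$, any affine $h\le\phi$ with $|\nabla h|\le1$, and any $|z|\le1$,*

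$$h(z)-\phi'(z)\le(\phi'-\ell)(z)+2(\phi'-\ell)(z_a)+|(h-\ell)(z_a)|+\frac CI\|z-z_a\|\,\|\nabla h-\nabla\ell\|_*+C\delta.\tag{6}$$

*Proof.* *One minimization.* Let $Q\subset Z$ be nonempty, compact and convex. Let $q$ be a known smooth convex function with $|q|\le\delta^{-C}$ on $Z$. We claim that after $CL$ queries the values $\min_Q(\phi+q)$ agree within $4\delta$ for all consistent $\phi$.

Use the centre-of-gravity method in the affine hull of $Q$. At a centre $p$ with answer $h_p$, discard the half-space $\langle\nabla(h_p+q)(p),\cdot-p\rangle\ge0$. On the discarded set, $\phi+q\ge(h_p+q)(p)$. Each step removes at least a fraction $1/e$ of the volume [8]. So after $CL$ steps a point has been discarded from a small homothetic copy of $Q$, centred at the minimizer, on which $\phi+q\le\min_Q(\phi+q)+\delta$. By (2), the least of the values $(h_p+q)(p)$ therefore lies between $\min_Q(\phi+q)-3\delta$ and $\min_Q(\phi+q)+\delta$. The claim follows.

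*The queries.* Use coordinates $u$, centred at $z_a$, in which $\|\cdot\|$ is the standard norm. Put $D:=\phi-\ell$ and $D':=\phi'-\ell$; both are nonnegative on $Z$. Let $\Sigma$ be the set of the $O(L)$ powers of two in $[\delta^2,C/\delta]$.

Take all $\sigma_1,\sigma_2\in\pm\Sigma$, all $R,G\in\Sigma$, and all $(v_3,\dots,v_r)$ in a grid of mesh $R/\sqrt I$ in $[-2R,2R]^{r-2}$. For each choice, apply the claim to $D+q$ on $Q:=Z\cap\{u_1=\sigma_1\}$, if this set is nonempty, where

$$q(u):=-\sigma_2u_2+\frac G{2R}\sum_{j\ge3}(u_j-v_j)^2.$$

This takes the stated number of queries.

*The inequality.* Let $u$ be the coordinates of $z$, and write $H:=h-\ell=H(0)+\langle g,\cdot\rangle$. We may assume $|u_1|,|g_2|\ge\delta^2$. Indeed, changing them by at most $\delta^2$ and lowering $H$ by $C\delta$ keeps $H\le D$ on $Z$, and it changes each term of (6) by at most $C\delta$.

Choose $\alpha,\gamma\in(1/2,1]$ such that $\sigma_1:=\alpha u_1$ and $\sigma_2:=\gamma g_2$ belong to $\pm\Sigma$. Choose $R,G\in\Sigma$ with $|u|\le R<2|u|$ and $|g|\le G<2|g|$. Finally, choose a grid point with

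$$|v_j-\alpha u_j-\gamma g_jR/G|\le R/\sqrt I,\qquad j\ge3.$$

On $Q$, the function $\gamma H+q$ of the variable $u'$ equals a constant plus $\frac G{2R}\sum_{j\ge3}(u'_j-v_j+\gamma g_jR/G)^2$. Its value at $\alpha u\in Q$ is therefore within $rGR/I$ of its minimum. Also $\gamma H\le D$, because $H\le D$ and $0\le D$. Hence

$$(\gamma H+q)(\alpha u)-\frac{rGR}I\le\min_Q(D+q)\le\min_Q(D'+q)+4\delta\le(D'+q)(\alpha u)+4\delta.$$

Cancel $q(\alpha u)$ and use the convexity of $D'$:

$$\gamma\alpha H(u)+\gamma(1-\alpha)H(0)\le\alpha D'(u)+(1-\alpha)D'(0)+rGR/I+4\delta.$$

Dividing by $\gamma\alpha$ gives $H(u)\le2D'(u)+2D'(0)+|H(0)|+C|u||g|/I+C\delta$, which is (6). □

### A.3 Main estimate

For a passed test, define $\Delta:=\min_jy_j(a)$ and $\lambda(w):=1+\sum_j\rho_j(w)$.

**Lemma 5** (main estimate)**.** *Let $h$ be any tangent of the true loss, and put $y(z,t):=t-h(z)+3\delta$ and $m:=y(a)$. Then $m\ge2\eta\Delta$, and $y(w_k)\ge m/2$ in every round $k$ verified by this test. Moreover, if both surveys for the test are complete before round $l$, and $0<\beta\le c$, then*

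$$-\beta\,y(w_l)\le\frac m4+\Big(\beta\Delta+\frac{C\beta^2}{I^2}\Big)\lambda(w_l)+C\delta.\tag{7}$$

*Proof.* By (4), $y\ge0$ on $\{\|w-a\|_a\le2\eta\}$. Hence

$$|y(a+v)-m|\le\frac m{2\eta}\|v\|_a\quad\text{for all }v.\tag{8}$$

Taking $v=w_k-a$ gives $y(w_k)\ge m/2$. Taking $v=(0,\Delta)$, for which $\|v\|_a=1$, gives $m\ge2\eta\Delta$.

Number the frame so that $y_0=t-\ell(z)$ attains $\Delta$. The point $w_l$ is an average of points $w=(z,\phi'(z))$ with $\phi'$ consistent and $|z|\le1$. Both sides of (7) are affine in $w_l$, so it suffices to consider one such $w$. We bound the terms of (6).

First, $(\phi'-\ell)(z)=y_0(w)\le\Delta\lambda(w)$. Second, (4) gives $(\phi'-\ell)(z_a)\le\Delta+3\delta$. Third, $(h-\ell)(z_a)=\Delta-m+3\delta$.

For the first survey, the product of norms in (6) is at most 6. For the second, all $\rho_j(w)$ are positive, so $\|z-z_a\|\le C\|w-a\|_a\le C\lambda(w)$. The function $y_0-y=h-\ell-3\delta$ depends only on $z$. By (8), its linear part is at most $\Delta+m/(2\eta)\le Cm$ on the unit ball of $\|\cdot\|_a$. Thus $\|\nabla h-\nabla\ell\|_*\le Cm$.

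The smaller of the two products is at most their geometric mean, so

$$-y(w)\le\Delta\lambda(w)+Cm+\frac CI\sqrt{m\lambda(w)}+C\delta.$$

Multiply by $\beta$, use $C\beta\le1/8$, and apply $C\beta\sqrt{m\lambda}/I\le m/8+2C^2\beta^2\lambda/I^2$. □

### A.4 Proof of the theorem

*Proof of Theorem 1.* A phase of PIM takes at most $CT+CSL^5I^{(r-2)/2}$ epochs. Since $I^{(r-2)/2}=\delta^{-(1/2-1/r)}$, the total is $O(L^8\delta^{-(1/2-1/r)})$.

For one component write $(\bar z,\bar t):=\sum_k\omega_kw_k$. Then $\bar z=A\bar x$ and $\mathbf E\bar t=\mathbf E\phi(Ax^*)$. Jensen's inequality gives $\mathbf E\psi(\bar x)\le\mathbf E\psi(x^*)$. So the mean error of PIM is at most $C\delta$, provided that every component satisfies

$$\mathbf E[\phi(\bar z)-\bar t\,]\le C\delta.\tag{9}$$

Let $\beta:=4S/T$. For a verified round $k$, take $\Delta$ and $\lambda$ from the test that verifies it, and define

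$$\lambda_k^*:=\max_{l\ge k}\lambda(w_l),\qquad \Xi_k:=-\frac{\eta\Delta}2+\Big(\beta\Delta+\frac{C\beta^2}{I^2}\Big)\lambda_k^*.$$

The answers before round $k$ determine whether it is verified, as well as $\Delta$ and $\lambda$. For $l\ge k$, $\lambda(w_l)$ is a positive martingale that starts below $C$ and never exceeds $C/\delta$. Doob's maximal inequality gives

$$\mathbf E_k\lambda_k^*\le\int_0^{C/\delta}\min\{1,C/s\}\,ds\le CL.$$

We have $\beta L\le C/C_0$ and $\beta^2L/I^2\le C\delta$. For large $C_0$ it follows that

$$\mathbf E_k\,\Xi_k\le C\delta.\tag{10}$$

Suppose the component is tested at most $S$ times. Then each phase has at most $S$ unverified rounds and at least $T/2$ verified ones. Apply Lemma 5 to a tangent $h$ at $\bar z$, for which

$$\phi(\bar z)-\bar t=3\delta-\sum_k\omega_k\,y(w_k).$$

The unverified rounds of the first phase have total weight at most $2\delta$ and contribute at most $C\delta$. Divide the weight of every later unverified round equally among the verified rounds of the preceding phase. A verified round $k$ receives total weight at most $\beta\omega_k$, all from rounds that follow its surveys. By Lemma 5, round $k$ and the weight it receives together contribute at most

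$$\omega_k\Big[-\frac m2+\frac m4+\Big(\beta\Delta+\frac{C\beta^2}{I^2}\Big)\lambda_k^*+C\delta\Big]\le\omega_k(\Xi_k+C\delta).$$

Whatever the number of tests, $\phi(\bar z)-\bar t\le2$ and $\Xi_k\ge-C$. Therefore, in all cases,

$$\phi(\bar z)-\bar t\le\sum_{k\text{ verified}}\omega_k\Xi_k+C\delta+C\cdot\mathbf 1[\text{more than }S\text{ tests}].$$

Taking expectations and using (10) and Lemma 3 proves (9). It remains to choose $L=\log_2(1/\varepsilon)+O(1)$ and apply Lemma 1. □

*Proof of Proposition 1.* In each round, test one unverified component that has had at most $S$ tests. When there is none, output $x_k$. This takes at most $Cn(S+1)$ iterations. At termination, a verified component with $w_k=(z,t)$ has $\phi(z)-t\le3\delta$ by (4). By Lemma 3, a given component is unverified with probability at most $\delta$. Optional stopping and Jensen's inequality bound the mean error by $C\delta$, and Lemma 1 applies. □

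## B Lower bound: proof

### B.1 Outline of the proof and notation

Each loss stores a table of bits, and one query reads only a few of them. The tables encode a path through $T$ layers, which a predetermined order can follow only slowly. The main difficulty is that a convex combination of wrong paths might be nearly optimal. We prevent this with an error-correcting code and by making different pointers use almost disjoint components.

The notation of this appendix is independent of Appendix A. Put $q:=2^{r-2}$ and $T:=3200K$. Let $s$ be the least power of two with $N:=s^{r-2}\ge1280qK$, and let $M$ be the least power of two with $M\ge160rTs^2$. Define

$$U:=\{0,\tfrac1s,\dots,\tfrac{s-1}s\}^{r-2},\qquad\tau:=s^{-2},\qquad P:=MN,\qquad B:=2\Big\lfloor\frac n{2TM}\Big\rfloor.$$

The assumption on $n$ gives $TMB\le n\le2TMB$ and $B\ge C_1M\log P$, where the constant $C_1$ can be taken as large as needed.

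There are $T$ *layers*. Each layer has $B$ *groups* of $M$ components, and each component has $N$ *cells* indexed by $U$. The remaining $n-TMB$ components are zero. Each layer also has $P$ *pointers*, identified with binary strings of length $\log_2P$.

### B.2 Auxiliary facts

**Lemma 6** (small overlaps)**.** *In every group, the pointers of the layer can be matched bijectively with the $P$ cells so that two distinct pointers share a component in at most $2B/M$ groups.*

*Proof.* Choose the bijections independently and uniformly. In each group, two given pointers share a component with probability at most $1/M$. By the Chernoff bound, the requirement fails with probability at most $P^2e^{-B/(3M)}<1$. Use the same bijections in all layers. □

**Lemma 7** (secret sharing)**.** *There is a finite set of codewords, each with a secret of $T\log_2P$ bits and $B$ share bits, such that:*

1. *For any ordered pair of distinct codewords, at least $B/40$ shares equal 1 in the first and 0 in the second.*
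2. *The secret of a uniform codeword is uniform and independent of any set of at most $B/40$ shares.*

*Proof.* Put $B':=B/2+T\log_2P$, and note that $T\log_2P\le B/40$. The binary entropy of $1/10$ is below $1/2$. So, by the Gilbert–Varshamov union bound, some binary linear code of length $B'$ and dimension $\lfloor B'/2\rfloor$ has both distance and dual distance above $B'/10\ge B/20$.

Take the first $T\log_2P$ coordinates as the secret. Take the other $B/2$ coordinates, followed by their complements, as the shares. Distinct codewords differ in at least $B/40$ of those $B/2$ coordinates, which gives the first property. The dual distance makes any set of at most $B/20$ coordinates jointly uniform, which gives the second. □

### B.3 The hard problems

A *path* is a sequence of $T$ codewords. Split each secret into $T$ blocks of $\log_2P$ bits. The pointer of a path in layer $l$ is the bitwise sum modulo 2 of the $l$th blocks of its first $l-1$ secrets.

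Let $X$ be the standard simplex with one vertex for each path. For $u\in U$ and $b\in\{0,1\}$, define two vectors in $\mathbf R^r$:

$$p(u,b):=(1,\ u,\ |u|^2+\tau b),\qquad g(u,b):=(\tau b-|u|^2,\ 2u,\ -1).$$

They satisfy

$$\langle g(u,b),p(u',b')\rangle=\tau(b-b')-|u-u'|^2.\tag{11}$$

Let component $i$ belong to group $e$ of layer $l$, and consider a path. If its pointer in layer $l$ is matched with cell $u$ of component $i$, the corresponding column of $A_i$ is $p(u,b)$, where $b$ is the $e$th share of its $l$th codeword. Otherwise the column is zero.

To draw the losses, give each pointer of each layer an independent uniform codeword. Write its $e$th share into its cell in group $e$. If $b_{i,u}$ is the bit in cell $u$ of component $i$, set

$$\phi_i(z):=\max\Big\{0,\ \max_{u\in U}\langle g(u,b_{i,u}),z\rangle\Big\}.$$

Dividing $A_i$ and $\phi_i$ by a constant gives the normalization of (1). This affects only the constant in Theorem 2, so we omit it.

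The *true path* is defined recursively: its $l$th codeword is the one stored at its pointer in layer $l$. Let $x_{\rm true}$ be the corresponding coordinate of $x\in X$.

**Lemma 8** (accuracy identifies the path)**.** *We have $f^*=0$ and $f(x)\ge\dfrac{\tau}{160\,TM}(1-x_{\rm true})$ for all $x\in X$.*

*Proof.* Distinct cells satisfy $|u-u'|^2\ge\tau$. By (11), all losses therefore vanish at the vertex of the true path.

Let $\mathcal I$ be the set of components in which the true path uses a cell $u_i$ containing the bit 1. Then

$$nf(x)\ge\Lambda(x):=\sum_{i\in\mathcal I}\langle g(u_i,1),A_ix\rangle.$$

The function $\Lambda$ is linear and vanishes at the true vertex. Consider the vertex of any other path.

- In the first layer where its codeword differs from the true one, the pointers coincide. By (11) and Lemma 7, this layer contributes at least $\tau B/40$.
- Any other layer with coinciding pointers contributes a nonnegative amount.
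- A layer with different pointers contributes at least $-2rB/M$, by Lemma 6.

The total is at least $\tau B/40-2rTB/M\ge\tau B/80$. The lemma follows from $n\le2TMB$. □

**Lemma 9** (a query reads few cells)**.** *For each $z\in\mathbf R^r$ there is a set of at most $q$ cells, depending only on $z$, whose bits determine $\phi_i(z)$ and a subgradient at $z$.*

*Proof.* Write $z=(m,v,t)$ and $\chi_j(\xi):=2\xi v_j-m\xi^2$. Then

$$\langle g(u,b),z\rangle=m\tau b+\sum_j\chi_j(u_j)-t.$$

For each $j$, select the two grid values nearest to $v_j/m$ if $m>0$, and the two endpoints of the grid if $m\le0$. At every other grid value, $\chi_j$ is at least $|m|\tau$ below its maximum over the grid. A bit changes the expression by at most $|m|\tau$. So the maximum over $u$ is attained on the product of the selected pairs, which has $q$ elements.

As the subgradient rule, return the first maximizing vector $g$ in this product, or zero if the maximum is not positive. □

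### B.4 Proof of the theorem

*Proof of Theorem 2.* Split the $nK$ iterations into at most $400K$ consecutive *rounds* of at most $n/200$ iterations each. Call the index sequence *balanced* if each round visits at most $B/80$ of the $B$ components of each pointer.

Number the components by a uniformly random permutation. By Hoeffding's inequality for sampling without replacement, a fixed index sequence is unbalanced with probability at most $400K\,TP\,e^{-cB}\le1/2$. The order is independent of the problem. Hence there is a numbering for which the sequence is balanced with probability at least $1/2$. Fix this numbering, and condition on a balanced sequence and on all other randomness of the method.

We now give the method extra information. A query shows the cells of Lemma 9. At the end of each round, every pointer with at least $B/80$ cells shown is *opened*, which means that its whole codeword is disclosed.

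Since the sequence is balanced, a pointer that has not yet been opened has at most $B/40$ cells shown. By Lemma 7, the probability of any history does not depend on the secrets of its unopened pointers. Given the history, these secrets are therefore independent and uniform.

At most $qnK\le2qTMBK$ cells are shown by queries, so at most $160qTMK$ pointers are ever opened. Call a layer *saturated* when more than half of its pointers are open. The number of saturated layers never exceeds

$$\frac{160qTMK}{MN/2}\le\frac T4.$$

Let $J$ be the largest number such that the true pointers of layers $1,\dots,J$ are all open. If $J<T$, the history determines the true pointer of layer $J+1$, and $J$ grows only when this pointer is opened.

Consider the end of a round in which this happens, just before the disclosure. The set of pointers to be opened is already determined. Condition also on all secrets except that of the true pointer of layer $J+1$, which remains uniform. For each $l>J+1$, the true pointer of layer $l$ is the $l$th block of this secret plus a function of the earlier true pointers. The later true pointers are therefore independent and uniform.

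In each unsaturated layer, the true pointer is thus open with probability at most $1/2$, independently of the other layers. So in this round $J$ advances over layer $J+1$, over at most one further unsaturated layer in expectation, and over some saturated layers. Each layer is passed only once. At the end of the run,

$$\mathbf EJ\le2\cdot400K+T/4=T/2.$$

Hence $J<T$ with probability at least $1/2$. In that case one secret of the true path is still uniform, so each path is the true one with conditional probability at most $1/2$. It follows that $\mathbf E(1-\hat x_{\rm true})\ge1/4$.

Removing the conditioning on a balanced sequence loses a factor of 2. Since $T\le CK$, $M\le CKs^2$ and $s\le CK^{1/(r-2)}$, Lemma 8 gives

$$\mathbf Ef(\hat x)-f^*\ge\frac{c\,\tau}{TM}\ge\frac c{K^2s^4}\ge c\,K^{-2r/(r-2)}.\qquad\square$$
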